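# Tight Bounds for Parameter Learning in Gaussian Mixtures On and Near a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to identify the means of a uniform mixture of $k$ Gaussians with shared variance $\sigma^2$, when the means lie on or near a grid of spacing $\epsilon$. Write $s=\sigma/\epsilon$. Krishnamurthy, Mazumdar, McGregor and Pal proved that $k^3\exp(O(s^{2/3}))$ samples suffice for distinct means exactly on the grid. We reduce this to $k\ln k\cdot\exp(O(s^{2/3}))$, with running time nearly linear in $k$, even when the variance is unknown. If the variance is known and each mean may be off the grid by $\eta\epsilon$, we show that the sample complexity is
$$k\ln k\cdot\exp\Big(\Theta\Big(s^{2/3}+\frac{s^2}{\ln^2(1/\eta)}\Big)\Big),$$
where the lower bound holds once $k$ exceeds a fixed power of $s$. We prove the corresponding tight bound in every fixed dimension. For non-uniform mixtures with a growing number of weight levels, we also determine the leading constant in the exponent.

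## 1 Introduction

Since the work of Dasgupta (1999), Gaussian mixtures have been a central example in learning theory. A learner may be asked either to approximate the density or to identify the components. For Gaussians with a shared variance, the first task has polynomial cost without any separation assumption (Compton and Li, 2026; Do and Dao, 2026). The second can require a number of samples exponential in $k$, even on the line (Moitra and Valiant, 2010).

Separation between the means helps. For $\epsilon$-separated means in fixed dimension, the Fourier algorithm of Qiao et al. (2022) uses $\tilde O(k^3)\exp(O(s^2\ln s))$ samples, where $s=\sigma/\epsilon\ge2$. Regev and Vijayaraghavan (2017) identify the separation needed in high dimension. Nguyen et al. (2026) give rates whose degree in the inverse separation grows with the number of components in a cluster.

Arithmetic structure helps much more. Krishnamurthy, Mazumdar, McGregor and Pal (2020, Theorem 1) showed that $k$ distinct means in $\epsilon\mathbb Z$ can be recovered exactly from $k^3\exp(O(s^{2/3}))$ samples when $\sigma$ is known. They combine an inequality of Borwein and Erdélyi (1997) with a minimum distance estimator, and give no running time bound. They ask whether their Gaussian and Poisson bounds are optimal, and they leave open the case of parameters that are not exactly on the grid. We know of no later improvement of their theorem. Integrality is also used in signal recovery, under a different observation model (Levinson and Viviano, 2026).

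In this paper we improve their theorem and answer both questions.

### 1.1 Overview of results

Fix a dimension $d$. We consider mixtures
$$\mathcal M=\frac1k\sum_{i=1}^k\mathcal N(\mu_i,\sigma^2I_d),\qquad k\ge2,\quad s=\sigma/\epsilon\ge1,$$
in which every mean is within Euclidean distance $\eta\epsilon$ of $\epsilon\mathbb Z^d$, where $0\le\eta\le1/4$. Let $a_j$ be the number of means near $\epsilon j$, and assume $a_j\le q$. The means may be arbitrarily large.

To *learn* $\mathcal M$ is to output all the $a_j$. When $\eta=0$ this is exact parameter recovery. The case $q=1$ is that of distinct grid points, while larger $q$ describes non-uniform weights $a_j/k$. We write $n^*$ for the least number of samples with which every such mixture can be learned with probability $2/3$.

| Means | Variance | Sample complexity | Source |
|---|---|---|---|
| distinct, in $\epsilon\mathbb Z$ | known | $k^3\exp(O(s^{2/3}))$ | Krishnamurthy et al. |
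| distinct, in $\epsilon\mathbb Z$ | known | $k\ln k\cdot\exp(\alpha s^{2/3})$, $3.49\le\alpha\le5.55$ | Theorem 2 |
| distinct, in $\epsilon\mathbb Z$ | upper bound known | $k\ln k\cdot\exp(\Theta(s^{2/3}))$ | Theorems 1, 3 |
| near distinct points of $\epsilon\mathbb Z^d$ | known | $k\ln k\cdot\exp\big(\Theta\big(s^{\frac{2d}{d+2}}+s^2/\ln^{2/d}\frac1\eta\big)\big)$ | Theorem 1 |
| in $\epsilon\mathbb Z$, with $1\ll\ln q\ll s^2$ | known | $k\ln k\cdot\exp\big((1+o(1))(3\pi s\ln q)^{2/3}\big)$ | Theorem 2 |

*Table 1: Bounds for large $s$. The upper bounds hold for all $k$. The lower bounds hold when $k$ is at least a fixed power of $qs$.*

Some condition on $k$ is necessary in the lower bounds, because for fixed $k$ the sample complexity is polynomial in $s$ (Moitra and Valiant, 2010). We do not determine the complexity for smaller $k$. For distinct means on the line, our two leading constants differ by a factor $2^{2/3}$.

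We also show that the $\exp(O(N^{1/3}))$ bound of Krishnamurthy et al. for Poisson mixtures with integer rates at most $N$ is optimal (Theorem 11).

### 1.2 Our techniques

The factor $k^3$ comes from comparing whole densities, where one misplaced component has weight only $1/k$. We instead recover the $a_j$ one at a time from local statistics. The contribution of earlier grid points is known and can be subtracted. Rounding to an integer at each step prevents errors from accumulating. This is the decision feedback principle from communications (Austin, 1967; Salz, 1973). Similar left-to-right decoding is used in mean-based trace reconstruction (De, O'Donnell and Servedio, 2017).

The statistic must use only low frequencies and must be small in $\ell^1$ on all later grid points. Outer functions give an $\ell^2$ version, as in classical prediction theory and its multivariate form due to Helson and Lowdenslager (1958). We pass to $\ell^1$ by multiplying two such filters. Foster and Krasikov (2000) use the square of a kernel for a similar purpose. Taking factors of unequal bandwidth gives the sharp constant for large $q$. For unknown variance, we compare the Laplace transform at $w$ and $2w$, which eliminates $\sigma$.

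The lower bounds begin with a pigeonhole argument, in the tradition of Borwein, Erdélyi and Kós (1999) and Regev and Vijayaraghavan (2017). We record each frequency only to the precision that survives Gaussian smoothing, so that the count involves the same integral as the filter. Off the grid, we cancel the remaining low-frequency discrepancy by moving auxiliary components. Qiao et al. (2022) also perturb means, using the Borsuk–Ulam theorem to match moments. We need to cancel a prescribed discrepancy, and we use a contraction argument.

## 2 Learning Mixtures via Decision Feedback

The upper bounds are proved in three steps.

1. We construct a low-frequency function $h$ that equals one at the origin and is small at later grid points.
2. We deconvolve $h$ by the Gaussian, so that $\sum_ih(\mu_i-j)$ can be estimated by a sample average.
3. We visit the grid points in order, subtract the known terms, and round.

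We now state the main results. Their lower bounds are proved in Section 3. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. Running time counts operations on real numbers.

**Theorem 1 (Learning near a grid).** *Let $q=1$ and*
$$\Lambda=s^{2d/(d+2)}+\frac{s^2}{\ln^{2/d}(1/\eta)},$$
*where the second term is zero if $\eta=0$.*

*(a) There is an algorithm that learns $\mathcal M$ with probability $1-\delta$ from $k\ln(k/\delta)e^{C\Lambda}$ samples, in time $k\ln^2(k/\delta)e^{C\Lambda}$.*

*(b) If $s\ge C$ and $k\ge s^C$, then $n^*\ge k\ln k\cdot e^{c\Lambda}$.*

Let $V_d$ be the volume of the unit ball, and define
$$c_d=\frac{V_d}{(d+2)(2\pi)^d},\qquad \mathcal E(\gamma)=\Big(\frac{\gamma s^d}{c_d}\Big)^{2/(d+2)}.$$
For $d=1$ we have $\mathcal E(\gamma)=(3\pi s\gamma)^{2/3}$.

**Theorem 2 (The constant in the exponent).** *Let $\eta=0$, $s\to\infty$ and $\ln(q+1)=o(s^2)$. Put*
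$$\gamma_q=\min\Big\{2^d\ln(q+1),\ \big(1+(\ln(q+1))^{1/(d+1)}\big)^{d+1}\Big\}.$$
*Then*
$$(1-o(1))\,\mathcal E(\ln(q+1))\le\ln\frac{n^*}{k\ln k}\le(1+o(1))\,\mathcal E(\gamma_q),$$
*where the lower bound assumes $k\ge q^2s^{3d}$. If $q\to\infty$, both sides are $(1+o(1))\mathcal E(\ln q)$.*

**Theorem 3 (Unknown variance).** *Let $d=q=1$ and $\eta=0$. Suppose the learner is given only an upper bound $\bar s$ on $s$. Then $k\ln k\cdot e^{C\bar s^{2/3}}$ samples and time $k\ln^2k\cdot e^{C\bar s^{2/3}}$ suffice to recover the means exactly with probability $2/3$.*

From now on we scale so that $\epsilon=1$. Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$. Then $\mathcal M$ has density $F/k$, where
$$F=\sum_i\phi_s(\cdot-\mu_i)\le Cq.\tag{1}$$
We write $\hat f(t)=\int f(x)e^{it\cdot x}dx$, and $\prec$ denotes the lexicographic order on $\mathbb Z^d$.

### 2.1 One-Sided Filters

**Lemma 4.** *Let $\psi\ge0$ be continuous and supported in $(-\pi,\pi)^d$, with $\beta=(2\pi)^{-d}\int\psi>0$. There is a continuous $h\in L^2(\mathbb R^d)$ with*
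$$|\hat h|=\frac{\sinh\psi}{\sinh\beta},\qquad h(0)=1,\qquad\sum_{j\succ0}|h(j)|^2\le\frac1{e^{2\beta}-1}.$$

*Proof.* Expand $\psi=\sum_jb_je^{ij\cdot t}$ on $[-\pi,\pi]^d$ and set $U=\beta+2\sum_{j\succ0}b_je^{ij\cdot t}$. Then $U\in L^2$ and $\operatorname{Re}U=\psi$.

We claim that the Fourier coefficients of $e^{\pm U}$ vanish for $j\prec0$ and equal $e^{\pm\beta}$ at $j=0$. For the Fejér means of $U$ this follows from the exponential series, since $\{j\succ0\}$ is closed under addition. These means converge to $U$ in $L^2$ and have uniformly bounded real parts. Their exponentials therefore converge in $L^2$, which proves the claim.

Define $\hat h=0$ outside the cube, and inside it let
$$\hat h=\frac{\overline{e^U}-e^{-U}}{2\sinh\beta}=e^{-i\operatorname{Im}U}\,\frac{\sinh\psi}{\sinh\beta}.\tag{2}$$
The values $h(j)$ are the Fourier coefficients of $\hat h$, so $h(0)=1$. For $j\succ0$, only $e^{-U}$ contributes. Since $|e^{-U}|\le1$, Parseval's identity gives
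$$\sum_{j\succ0}|h(j)|^2\le\frac{1-e^{-2\beta}}{4\sinh^2\beta}=\frac1{e^{2\beta}-1}.\qquad\blacksquare$$

To measure the effect of moving the means off the grid, define
$$\operatorname{osc}_\eta(h)=\sum_{j\in\mathbb Z^d}\sup_{|u|\le\eta}|h(j+u)-h(j)|.$$

**Lemma 5.** *Let $E>0$, $0<\theta\le3$ and $\gamma=c_dE\theta^d$. Let $\lambda_1,\lambda_2>0$ have sum one, and suppose $\beta_i:=\lambda_i^{d+1}\gamma\ge1/3$ for $i=1,2$. There are real functions $g$ and $h=g*\phi_s$ such that:*

*(i) $h(0)=1$ and $\sum_{j\succ0}|h(j)|\le\kappa:=(e^{2\beta_1}-1)^{-1/2}(e^{2\beta_2}-1)^{-1/2}$;*

*(ii) $\operatorname{osc}_\eta(h)\le C\eta e^{E/2}$;*

*(iii) $|g(x)|,|h(x)|\le B(1+|x|)^{-d-1}$, where $B=Cs^{2d+2}\exp\big(\tfrac12\max\{E,s^2\theta^2\}\big)$.*

*Proof.* Let
$$\psi(t)=\frac E2\Big(1-\frac{|t|^2}{\theta^2}\Big)_+,\qquad\text{so that}\qquad(2\pi)^{-d}\int\psi=\gamma.\tag{3}$$
Apply Lemma 4 to $\psi_i(t)=\lambda_i\psi(t/\lambda_i)$, whose normalized integral is $\beta_i$, and call the result $h_i$. Then $\hat h_i$ is supported in $|t|\le\lambda_i\theta$, and $|\hat h_i|\le\frac32e^{\psi_i}$.

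For $t$ and $t'$ in these two balls, concavity gives $\psi_1(t)+\psi_2(t')\le\psi(t+t')$. Hence the transform $H=(2\pi)^{-d}\hat h_1*\hat h_2$ of $h_1h_2$ is supported in $|t|\le\theta$ and satisfies $|H|\le3e^\psi$.

Fix a smooth probability density $\rho_0$ supported in the unit ball, and put $\rho(t)=s^{2d}\rho_0(s^2t)$. Define
$$\hat h=H*\rho,\qquad\hat g(t)=e^{s^2|t|^2/2}\,\hat h(t).$$
Then $h=h_1h_2w$ for a function $w$ with $w(0)=1$ and $|w|\le1$. The Cauchy–Schwarz inequality proves (i).

By Plancherel's identity, $\|h\|_1\le\|h_1\|_2\|h_2\|_2\le3e^{E/2}$. Also $h=h*\Psi$, where $\Psi$ is a fixed Schwartz function whose transform is one on $|t|\le4$. Thus
$$\sum_j\sup_{|u|\le1}|\nabla h(j+u)|\le\int|h(y)|\sum_j\sup_{|u|\le1}|\nabla\Psi(j+u-y)|\,dy\le C\|h\|_1,$$
which proves (ii).

If $|t'|\le\theta$ and $|t-t'|\le s^{-2}$, then
$$\psi(t')+\tfrac12s^2|t|^2\le\psi(t')+\tfrac12s^2|t'|^2+4\le\tfrac12\max\{E,s^2\theta^2\}+4.$$
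Each derivative falling on $\rho$ or on the Gaussian factor costs at most $Cs^2$. So $\hat g$ and $\hat h$ are supported in $|t|\le4$, and their derivatives of order at most $d+1$ are bounded by $Cs^{2d+2}\exp(\frac12\max\{E,s^2\theta^2\})$. Integration by parts proves (iii). Taking real parts of $g$ and $h$ preserves all three properties. ∎

### 2.2 Parameter Learning

**Lemma 6.** *Suppose $g$ and $h=g*\phi_s$ are real, $h(0)=1$, and $|g(x)|,|h(x)|\le B(1+|x|)^{-d-1}$. Suppose also that, for some $\zeta>0$,*
$$\frac q2\sum_{j\succ0}|h(j)|+q\operatorname{osc}_\eta(h)\le\frac12-\zeta.\tag{4}$$
*Then $n=Ckq(B/\zeta)^2\ln(sk/\delta)$ samples suffice to learn $\mathcal M$ with probability $1-\delta$. The algorithm uses $O(n(sqB/\zeta)^d)$ function evaluations and dictionary operations.*

*Proof.* Put $b=\frac q2\sum_{j\succ0}h(j)$. For $X\sim\mathcal M$ we have $k\,\mathbb Eg(X-j)=\sum_ih(\mu_i-j)$. Moving every mean to its grid point changes this sum by at most $q\operatorname{osc}_\eta(h)$. Since $|a_l-q/2|\le q/2$, condition (4) gives
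$$\Big|k\,\mathbb Eg(X-j)-\sum_{l\prec j}a_lh(l-j)-b-a_j\Big|\le\frac12-\zeta.\tag{5}$$
Replace $g$ and $h$ by zero outside the ball of radius $W=CqB/\zeta$, also in the definition of $b$. By (1) and the decay assumption, the left side of (5) changes by at most $\zeta/4$.

Draw $n_0=\lceil2k\ln(2k/\delta)\rceil$ samples, and let $J$ be the set of grid points within $s\sqrt{2d}+1$ of one of them. A sample lands within $s\sqrt{2d}$ of any given mean with probability at least $1/(2k)$. Hence, with probability $1-\delta/2$, the set $J$ contains every $j$ with $a_j>0$. Moreover, $|J|\le Cs^dn_0$.

Using fresh samples, let $Y_j$ be the average of $kg(X-j)$ for each $j\in J$. Each summand is bounded by $kB$. By (1), its second moment is
$$k\int g(x-j)^2F(x)\,dx\le CkqB^2.$$
Bernstein's inequality and a union bound show that, with probability $1-\delta/2$, every $Y_j$ is within $\zeta/4$ of its expectation.

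Visit $J$ in increasing order, and let $\tilde a_j$ be the element of $\{0,\dots,q\}$ nearest to
$$Y_j-\sum_{l\in J,\ l\prec j}\tilde a_lh(l-j)-b.$$
If all earlier decisions are correct, this number is within $1/2-\zeta/2$ of $a_j$. By induction, every decision is correct. Each sample and each decision involves $O(W^d)$ grid points, which gives the operation count. ∎

*Proof of Theorem 1(a).* Let $E=\min\{\ln(1/\eta),s^{2d/(d+2)}\}$.

First suppose that $E$ exceeds a large constant. Apply Lemma 5 with $\lambda_1=\lambda_2=1/2$, choosing $\theta=CE^{-1/d}$ so that $\beta_1=\beta_2=1$. Then $\kappa<1/6$ and $\operatorname{osc}_\eta(h)\le Ce^{-E/2}\le1/6$. Thus (4) holds with $\zeta=1/4$. Since $\max\{E,s^2\theta^2\}\le C\Lambda$, we have $B\le e^{C\Lambda}$.

If $E$ is bounded, then $\Lambda\ge cs^2$. Take a smooth bump that equals one on $|x|\le1/4$ and vanishes on $|x|\ge1/2$. For $\eta=1/4$, the left side of (4) is a continuous seminorm on Schwartz space that vanishes on this bump. Smoothly cut off the bump's transform at a large fixed radius, and normalize the value at the origin. The resulting fixed function $h$ satisfies (4) with $\zeta=1/4$. Deconvolving it gives $B\le e^{Cs^2}$.

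In both cases Lemma 6 gives the sample bound. Appendix A.1 shows that $g$ and $h$ can be evaluated accurately enough in time $e^{C\Lambda}$, which gives the time bound. ∎

### 2.3 Explicit Constants and Non-Uniform Mixtures

In the regime of Theorem 2, suppose $\gamma=\Theta(\ln(q+1))$, $E=\mathcal E(\gamma)$ and $\theta=\sqrt E/s$. Then $\gamma=c_dE\theta^d=c_ds^2\theta^{d+2}$. Consequently,
$$\theta\to0\qquad\text{and}\qquad\ln(qs)=o(E).\tag{6}$$

*Proof of the upper bound in Theorem 2.* We apply Lemma 5 with these $E$ and $\theta$, for two choices of $\gamma$.

- Take $\gamma=2^d\ln(q+1+1/s)$ and $\lambda_1=\lambda_2=1/2$. Then $\kappa=1/(q+1/s)$, so (4) holds with $\zeta=1/(4qs)$.
- Take $\beta_1=\ln(q+1)$, $\beta_2=1$ and $\gamma=(1+\beta_1^{1/(d+1)})^{d+1}$, with $\lambda_i=(\beta_i/\gamma)^{1/(d+1)}$. Then $\kappa\le1/(2q)$, so (4) holds with $\zeta=1/4$.

In either case $\beta_1,\beta_2\ge1/3$, and Lemma 6 uses at most $k\ln k\cdot(qs)^Ce^E$ samples. The bound follows from (6). ∎

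### 2.4 Extension to Unknown Variance

The next lemma says that a change of variance cannot be hidden by a change of the grid points. It is proved in Appendix A.2. Let
$$\Omega=\{w\in\mathbb C:\ |w|\le\theta,\ \operatorname{Re}w\ge\theta^3\}.$$

**Lemma 7.** *Let $0<\theta\le1/384$ and let $\tau$ be real with $|\tau|\le2\theta^{-3}$. Let $A,B$ be nonzero polynomials with coefficients in $\{0,1\}$, at least one of which has constant term one. If*
$$|A(e^{-w})-e^{\tau w^2}B(e^{-w})|\le\xi\quad\text{for all }w\in\Omega,$$
*then $|\tau|\le\xi e^{C/\theta}$.*

*Proof of Theorem 3.* We may assume that $\bar s$ exceeds a large constant. After adding independent $\mathcal N(0,\bar s^2)$ noise to the samples, we may also assume $s\in[\bar s,2\bar s]$. Put $\theta=\bar s^{-2/3}$ and $\xi=e^{-C_2/\theta}$, where $C_2$ is a sufficiently large constant.

For each $r$ in a $\xi^2$-net of $[\bar s,2\bar s]$, run the algorithm of Theorem 1(a) with the filter designed for $r$, using $2\bar s$ to form $J$. Call its output set $S_r$, and discard it unless $|S_r|=k$.

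Changing the standard deviation from $r$ to $s$ changes $F$ by at most $C|r-s|$ uniformly. It therefore changes $\mathbb EY_j$ by at most $|r-s|e^{C/\theta}$. The proof of Lemma 6 leaves a margin of $\zeta/2=1/8$. By a union bound over the net, there is a constant $C_1$, independent of $C_2$, such that with probability $0.9$,
$$S_r\text{ is correct for every net point with }|r-s|\le e^{-C_1/\theta}.\tag{7}$$

It remains to select such an $r$. Define
$$L(w)=k\,\mathbb Ee^{-wX}=e^{s^2w^2/2}\sum_ie^{-w\mu_i},\qquad L_r(w)=e^{r^2w^2/2}\sum_{j\in S_r}e^{-wj}.$$
Let $\tilde L$ be the empirical version of $L$ from $n$ samples, and let $m_r=\min S_r$. Output any $S_r$ for which
$$|e^{m_rw}(\tilde L(w)-L_r(w))|\le2\xi$$
at all points of a $\xi^2$-net of $\Omega$. This test is translation invariant, so in its analysis we assume $\min_i\mu_i=0$.

On the $\theta^3/2$-neighborhood of $\Omega$,
$$\mathbb E|\tilde L(w)-L(w)|^2\le\frac knL(2\operatorname{Re}w)\le\frac kne^{C/\theta}.$$
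The difference $\tilde L-L$ is analytic. By the mean value inequality, $\sup_\Omega|\tilde L-L|^2$ is at most $C\theta^{-6}$ times the integral of $|\tilde L-L|^2$ over this neighborhood. Markov's inequality then gives $\sup_\Omega|\tilde L-L|\le\xi$ with probability $0.9$, for $n=ke^{C/\theta}\xi^{-2}$.

Assume this event and (7). The net point $r$ nearest to $s$ passes the test, because $|L-L_r|\le\xi^2e^{C/\theta}\le\xi$ on $\Omega$.

Conversely, suppose $r$ passes, and let $m=\min\{0,m_r\}$. Then $|e^{mw}(L-L_r)|\le3\xi$ on the net. This function has derivative at most $e^{C/\theta}$ in modulus on the convex set $\Omega$, so it is bounded by $4\xi$ throughout $\Omega$. Divide by $e^{s^2w^2/2}$ and apply Lemma 7 with $\tau=(r^2-s^2)/2$. We obtain $|r-s|\le\xi e^{C/\theta}\le e^{-C_1/\theta}$, so $S_r$ is correct by (7). Both nets have size $e^{O(1/\theta)}$, which gives the stated costs. ∎

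## 3 Lower Bounds via Counting

The lower bounds have two ingredients.

- We find two small configurations of means whose Gaussian sums are almost equal.
- We hide one copy of the second configuration among many copies of the first, which produces the factor $k\ln k$.

**Lemma 8.** *Let $s\to\infty$ with $\ln(q+1)=o(s^2)$, and fix $\nu\in(0,1)$. Put*
$$E=\mathcal E\big((1-\nu)\ln(q+1)\big),\quad\ell=\lceil s\rceil,\quad\Delta=\ell\lceil2\sqrt E\rceil,\quad N=\Delta\lceil\ln s\rceil.$$
*For large $s$, there are distinct arrays $a,a':\{0,\dots,N-1\}^d\to\{0,\dots,q\}$ that have equal sums and vanish on $\ell\mathbb Z^d$, such that $f=\sum_j(a_j-a'_j)\phi_s(\cdot-j)$ satisfies*
$$\|f\|_\infty+\|f\|_1\le(qs)^Ce^{-E/2}.$$

*Proof.* Let $\gamma=(1-\nu)\ln(q+1)$ and $\theta=\sqrt E/s$, and take $\psi$ from (3). Put
$$P=N+2\Delta=(1+o(1))N,\qquad Z=qN^d\le(qs)^C.$$
Let $\mathcal T$ be the set of $t\in\frac{2\pi}P\mathbb Z^d$ with $|t|\le\theta$.

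For an array $a$, let $A(t)=\sum_ja_je^{it\cdot j}$. Record $A(0)$ exactly. For one member of each nonzero pair $\pm t\in\mathcal T$, record the integer parts of $e^{\psi(t)}\operatorname{Re}A(t)$ and $e^{\psi(t)}\operatorname{Im}A(t)$. Since $P\theta\to\infty$, a Riemann sum bounds the logarithm of the number of possible records by
$$\sum_{t\in\mathcal T}\big(\psi(t)+\ln4Z\big)=(1+o(1))P^d\gamma+O\big(P^d\theta^d\ln(qs)\big)=(1+o(1))N^d\gamma.$$
The last step uses (6). The logarithm of the number of arrays vanishing on $\ell\mathbb Z^d$ is $(1-\ell^{-d})N^d\ln(q+1)$, which is larger. So two such arrays have the same record.

For their difference, $|\hat f(t)|\le\sqrt2e^{-E/2}$ on $\mathcal T$, and $|\hat f(t)|\le Ze^{-s^2|t|^2/2}$ everywhere. Because $s^2\ge E+1$, it follows that $|\hat f(t)|\le4Ze^{-E/2}e^{-|t|^2/2}$ on all of $\frac{2\pi}P\mathbb Z^d$. Poisson summation gives, for every $x$,
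$$\Big|\sum_{m\in\mathbb Z^d}f(x+Pm)\Big|\le CZe^{-E/2}.$$

To remove the periodization, we use
$$\phi_s(y)\le2^{d/2}e^{-E}\phi_{\sqrt2s}(y)\qquad\text{for }|y|\ge2s\sqrt E.\tag{8}$$
For $x$ in the cube $[-\Delta,N+\Delta)^d$, the terms with $m\ne0$ total at most $CZe^{-E}$. Outside this cube, both the supremum and the integral of $|f|$ are at most $CZe^{-E}$. The cube has volume at most $s^C$, so both bounds follow. ∎

Call a multiset of means *admissible* if it meets the conditions on $q$ and $\eta$ in Section 1.1.

**Lemma 9.** *Let $\ell\le2s$ be a positive integer, and let $Q$ be a closed axis-parallel cube with corners in $\ell\mathbb Z^d$. Let $S_0,S_1\subset Q$ be admissible multisets of size $K$ with different count arrays, where $S_0$ contains $\ell\mathbb Z^d\cap Q$. Suppose they differ only in points at distance at least $2s\sqrt E$ from $\partial Q$. Put $F_i=\sum_{\mu\in S_i}\phi_s(\cdot-\mu)$ and $f=F_1-F_0$. For $k\ge\max\{K^{4/3},C\}$,*
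$$n^*\ge\frac{c\,k\ln k}{K^2s^{2d}\,(\|f\|_\infty^2+e^{-E})}.$$

*Proof.* Any $y\in Q$ is a convex combination $\sum_vp_vv$ of the corners of a cell of $\ell\mathbb Z^d$ contained in $Q$. For every $x$,
$$\sum_vp_v|x-v|^2=|x-y|^2+\sum_vp_v|y-v|^2\le|x-y|^2+4ds^2.$$
Some corner is no farther from $x$ than this average allows, so $\phi_s(x-y)\le e^{2d}F_0(x)$. Therefore $F_0\ge cs^{-d}$ on $Q$, and $|f|\le CKF_0$ everywhere.

The volume of $Q$ is at most $K(2s)^d$, and (8) gives $\int_{Q^c}|f|\le CKe^{-E}$. Splitting the integral at $\partial Q$, we obtain
$$\chi:=\int\frac{f^2}{F_0}\le CK^2s^{2d}\big(\|f\|_\infty^2+e^{-E}\big).$$

Form $\mathcal M_0$ from $m=\lfloor k/K\rfloor$ widely spaced lattice translates of $S_0$, together with $k-mK$ further unused grid points. For $1\le i\le m$, form $\mathcal M_i$ by replacing the $i$th copy with $S_1$. Then
$$\mathrm{KL}(\mathcal M_i\,\|\,\mathcal M_0)\le\chi^2(\mathcal M_i\,\|\,\mathcal M_0)\le\chi/k.$$
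A successful learner identifies $i$. Fano's inequality therefore requires $n^*\chi/k+\ln2\ge\frac23\ln m$. Since $m\ge k^{1/4}-1$, the result follows. ∎

*Proof of the lower bound in Theorem 2.* Take the two arrays from Lemma 8, and let $Q=[-\Delta,N+\Delta]^d$. Add one mean at every point of $\ell\mathbb Z^d\cap Q$ to both configurations. They remain admissible, and their common size satisfies
$$K\le Cq(s^2\ln s)^d\le k^{3/4}.$$
Lemma 9 gives $n^*\ge k\ln k\cdot(qs)^{-C}e^E$. Now apply (6) and let $\nu\to0$. ∎

### 3.1 Extension to Means Off the Grid

Small displacements can conceal an integer discrepancy on a whole ball of frequencies. The following lemma is proved in Appendix A.3. Here $e_1$ is the first coordinate vector.

**Lemma 10.** *Let $R=\ln(1/\eta)$ be finite and sufficiently large. There are an integer $N\le R^C$, a radius $\theta=cR^{-1/d}\le1$, a nonzero trigonometric polynomial $D(t)=\sum_jD_je^{it\cdot j}$, and real numbers $(u_v)_{v\in2\mathbb Z^d}$ with the following properties. The coefficients $D_j$ lie in $\{0,\pm1\}$, sum to zero, and are supported in $(e_1+2\mathbb Z^d)\cap[0,4N]^d$. Moreover, $|u_v|\le\eta e^{-\sqrt{|v|/N}}$ and*
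$$D(t)+\sum_ve^{it\cdot v}(e^{it_1u_v}-1)=0\qquad\text{for }|t|\le\theta.\tag{9}$$

*Proof of Theorem 1(b).* Let $R=\ln(1/\eta)$. If $R\ge s^{2d/(d+2)}$, then $\Lambda\le2s^{2d/(d+2)}$, and Theorem 2 suffices. Assume therefore that $R<s^{2d/(d+2)}$. Decreasing $\eta$ to a small constant if necessary, we may apply Lemma 10. This only shrinks the class of mixtures and changes $\Lambda$ by a constant factor. We have $N\le s^C$ and $s^2\theta^2\ge c\Lambda$.

Put $L=N\lceil s\rceil^4$ and $Q=[-2L,2L]^d$. Define two configurations:

- $S_0$ consists of $\{j:D_j=-1\}$ and $2\mathbb Z^d\cap Q$.
- $S_1$ consists of $\{j:D_j=1\}$ and $2\mathbb Z^d\cap Q$, except that each $v\in2\mathbb Z^d$ with $|v|\le L$ is moved to $v+u_ve_1$.

Both are admissible, and they have the same size $K\le s^C$. Their count arrays differ.

The omitted displacements satisfy
$$\sum_{|v|>L}|u_v|\le e^{-s^2/2}\sum_ve^{-\frac12\sqrt{|v|/N}}\le CN^de^{-s^2/2}.$$
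By (9), the difference $f=F_1-F_0$ has $|\hat f(t)|\le s^Ce^{-s^2/2}$ for $|t|\le\theta$. Elsewhere, $|\hat f(t)|\le2Ke^{-s^2|t|^2/2}$. Fourier inversion gives $\|f\|_\infty\le s^Ce^{-s^2\theta^2/4}$. Lemma 9, with $\ell=2$ and $E=s^2$, now yields
$$n^*\ge k\ln k\cdot s^{-C}e^{s^2\theta^2/2}\ge k\ln k\cdot e^{c\Lambda}.\qquad\blacksquare$$

### 3.2 Extension to Poisson Mixtures

We transfer Lemma 8 to Poisson mixtures by shifting the polynomial, as in the trace reconstruction lower bounds of De, O'Donnell and Servedio (2017) and Nazarov and Peres (2017).

**Theorem 11 (Poisson lower bound).** *For every large integer $T$, there are two different uniform Poisson mixtures, with equally many distinct rates in $\{0,\dots,T\}$, whose total variation distance is at most $e^{-cT^{1/3}}$. Exact learning therefore requires $\exp(\Omega(T^{1/3}))$ samples.*

*Proof.* Apply Lemma 8 with $d=q=1$, $\nu=1/2$ and $s=\sqrt T$, so that $E=\Theta(T^{1/3})$. The polynomial $D(z)=\sum_j(a_j-a'_j)z^j$ has degree $O(T^{2/3}\ln T)$ and modulus at most $T$ on the unit disc. The bound on $\|f\|_1$ gives $|D(e^{it})|\le e^{-E/4}$ for $|t|\le\vartheta:=\sqrt E/(2s)=\Theta(T^{-1/3})$.

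Use the two supports, shifted by $\lfloor T/2\rfloor$, as the sets of rates. The characteristic functions of the mixtures differ by $k^{-1}z^{\lfloor T/2\rfloor}D(z)$, where $z=\exp(e^{it}-1)$ lies in the closed unit disc.

If $\vartheta/4\le|t|\le\pi$, then $|z|^{\lfloor T/2\rfloor}\le e^{-cT\vartheta^2}$. If $|t|\le\vartheta/4$, then $|1-z|\le\vartheta/4$, so the arc on which $D$ is small has harmonic measure at least $c$ from $z$. Subharmonicity then gives $|D(z)|\le Te^{-cE}$.

By Fourier inversion, the two probability mass functions differ by at most $e^{-cT^{1/3}}$ at each point. Both have mass at most $e^{-cT}$ beyond $2T$. Summing proves the claim. ∎

## A Omitted Proofs

### A.1 Computing the filters for Theorem 1

The algorithm evaluates $g$ and $h$ only on a ball of radius $W\le e^{C\Lambda}$. By (1), a uniform error of $cW^{-d}$ on this ball changes (5) by less than the remaining margin. The required accuracy is therefore independent of $k$.

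Each $\psi_i$ has Lipschitz constant at most $E/\theta$. By Parseval's identity for its gradient, truncating the series for $U$ at $|j|\le M$ causes an $L^2$ error of $O(E/(\theta M))$. By the second expression in (2), the resulting uniform error in $g$ and $h$ is at most $e^{C\Lambda}/M$. So $M=e^{O(\Lambda)}$ suffices.

The retained Fourier coefficients and the values of $g$ and $h$ are then integrals of $e^{O(\Lambda)}$-Lipschitz functions over bounded sets of fixed dimension. Riemann sums compute them to the required accuracy in time $e^{O(\Lambda)}$. The same applies to the fixed bump used when $E$ is bounded.

### A.2 Proof of Lemma 7

We may assume $\xi\le e^{-C'/\theta}$ for a large constant $C'$, since otherwise the conclusion follows from $|\tau|\le2\theta^{-3}$. On $\Omega$,
$$|A(e^{-w})|,\ |B(e^{-w})|\le2\theta^{-3},\qquad|e^{\pm\tau w^2}|\le e^{2/\theta}.$$
At the cost of a factor $e^{2/\theta}$ in $\xi$, we may exchange $A$ and $B$ and negate $\tau$. So assume $A(0)=1$. If $A=B$, evaluating at $w=\theta$ proves the lemma.

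Otherwise, define
$$\Gamma(z)=A(z^2)B(z)^4-B(z^2)A(z)^4.$$
Because $e^{\tau(2w)^2}=(e^{\tau w^2})^4$, the hypothesis implies
$$|\Gamma(e^{-w})|\le\xi e^{C/\theta}\qquad\text{whenever }w,2w\in\Omega.\tag{10}$$

We factor $\Gamma=z^j\Gamma_0$ in one of two ways.

- If $B=z^mB_0$ with $m\ge1$ and $B_0(0)=1$, take $j=2m$ and
$$\Gamma_0=z^{2m}A(z^2)B_0^4-B_0(z^2)A^4.$$
- If $B(0)=1$, write $A-B=z^jD$ with $j\ge1$ and $D(0)=\pm1$. Then
$$\Gamma_0=z^jD(z^2)B^4-B(z^2)\,D\,(A^3+A^2B+AB^2+B^3).$$

In both cases $|\Gamma_0(0)|\ge1$, and $|\Gamma_0(z)|\le5(1-|z|)^{-5}$ in the unit disc.

We now use a harmonic measure argument of the kind in Borwein and Erdélyi (1997). On the circle $|z-1/4|=3/4$ we have $1-|z|^2=|1-z|^2/3$. Hence $(1-z)^{10}\Gamma_0(z)$ is bounded by $5\cdot6^5$ on this circle. The part of the circle with $\theta/8\le|1-z|\le\theta/4$ has harmonic measure at least $c\theta$ from the origin. By subharmonicity, this part contains a point $z$ with $|\Gamma_0(z)|\ge e^{-C/\theta}$.

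Write $z=e^{-w}$ with $|w|\le\theta/2$. Then $x:=\operatorname{Re}w\ge1-|z|\ge\theta^2/384\ge\theta^3$, so $w$, $2w$ and $x$ all lie in $\Omega$. By (10),
$$e^{-jx}\le\xi e^{C/\theta}.$$

In the first case, this gives $e^{\tau x^2}B(e^{-x})\le\sqrt\xi\,e^{C/\theta}\le1/2$. Since $A(e^{-x})\ge1$, the hypothesis fails at $x$, a contradiction.

In the second case, it gives $|A(e^{-x})-B(e^{-x})|\le\xi e^{C/\theta}$. Since $B(e^{-x})\ge1$, the hypothesis at $x$ implies $|1-e^{\tau x^2}|\le\xi e^{C/\theta}\le1/2$. As $x\ge\theta^3$, we conclude that $|\tau|\le\xi e^{C/\theta}$. ∎

### A.3 Proof of Lemma 10

**A small discrepancy.** Apply Lemma 8 with $q=1$, $\nu=1/2$, and an auxiliary width $s'=CR^{(d+2)/(2d)}$ chosen so that $E=20R$. The resulting $N$ is at most $R^C$. Put
$$D_0(t)=\sum_j(a_j-a'_j)e^{it\cdot j},\qquad\theta=\frac{\sqrt R}{2s'}=cR^{-1/d}.$$
Then $N\theta\ge R$, and $\theta\le1$ for large $R$. The bound $\|f\|_1\le e^{-8R}$ implies $|D_0(2t)|\le e^{-6R}$ for $|t|\le2\theta$.

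The polynomial
$$D(t)=e^{it_1}(1-e^{2iNt_1})D_0(2t)$$
has the required coefficients. Define a real signed measure $\alpha$ by
$$\hat\alpha(t)=D_0(2t)\int_1^{2N+1}e^{it_1y}\,dy.$$
Then $it_1\hat\alpha=-D$. The measure $\alpha$ is supported in $|x|\le CN$ and has total variation at most $2N^{d+1}$. Also $|\hat\alpha(t)|\le2Ne^{-6R}$ for $|t|\le2\theta$.

**A low-pass kernel.** Fix a real even Schwartz function $\Phi_0$ whose transform is one on $|t|\le1$ and zero on $|t|\ge2$, and for which
$$|\Phi_0(x)|+|\nabla\Phi_0(x)|\le Ce^{-c\sqrt{|x|}}.$$
The inverse transform of a standard cutoff of Gevrey order two has these properties. Put
$$\Phi(x)=\theta^d\Phi_0(\theta x),\qquad\omega(x)=e^{\sqrt{|x|/N}}.$$
We have $\omega(x+y)\le\omega(x)\omega(y)$. Since $N\theta$ is large, $|\Phi|+|\nabla\Phi|\le C\omega^{-2}$. Since $3\theta<\pi$, Poisson summation gives
$$2^d\sum_{v\in2\mathbb Z^d}\Phi(v-y)e^{it\cdot v}=e^{it\cdot y}\qquad\text{for }|t|\le\theta,\ y\in\mathbb R^d.\tag{11}$$

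**The fixed point.** On real sequences indexed by $2\mathbb Z^d$, use the complete norm $\|u\|=\sup_v\omega(v)|u_v|$. For $\|u\|\le\eta$, define a finite signed measure $r_u$ and a sequence $\mathcal Fu$ by
$$r_u=\sum_v\int_0^{u_v}(\delta_{v+ye_1}-\delta_v)\,dy,\qquad(\mathcal Fu)_v=2^d\big(\Phi*(\alpha-r_u)\big)(v).$$

Fourier inversion gives $|\Phi*\alpha|\le CNe^{-6R}$. The support and total variation of $\alpha$ give $|\Phi*\alpha|\le CN^{d+1}\omega^{-2}$. Taking the geometric mean of these two bounds,
$$\|\mathcal F0\|\le CN^{1+d/2}e^{-3R}\le\eta/2.$$

For $\|u\|,\|u'\|\le\eta$, the gradient bound on $\Phi$ gives
$$
\begin{aligned}
|\Phi*(r_u-r_{u'})(x)|&\le\sum_v\Big|\int_{u'_v}^{u_v}\big(\Phi(x-v-ye_1)-\Phi(x-v)\big)\,dy\Big|\\
&\le C\eta\|u-u'\|\sum_v\omega(v)^{-1}\omega(x-v)^{-2}\\
&\le C\eta N^d\|u-u'\|\,\omega(x)^{-1}.
\end{aligned}
$$
Since $\eta N^d\le e^{-R}R^C$, the map $\mathcal F$ has Lipschitz constant at most $1/2$ for large $R$. It therefore maps the ball $\|u\|\le\eta$ into itself and has a fixed point $u$ there.

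Integrating (11) against $\alpha-r_u$ shows that, for $|t|\le\theta$,
$$\sum_vu_ve^{it\cdot v}+\hat r_u(t)=\hat\alpha(t).$$
The left side equals $\sum_ve^{it\cdot v}\int_0^{u_v}e^{it_1y}\,dy$. Multiplying by $it_1$ gives (9). ∎
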